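\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{{\rm d}}
\newcommand{\eee}{{\rm e}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Monotonicity in Sylvester's problem and its failure]{Monotonicity in Sylvester's problem for beta-type distributions and its failure for $d+3$ points}
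\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Sylvester problem, convex position, beta distribution, beta prime distribution, random polytope, stochastic order, heavy tails}
\subjclass[2020]{Primary: 60D05, 52A22; Secondary: 60E15}

\begin{abstract}
Take $n$ i.i.d.\ random points in $\R^d$, $d\geq 2$, with a beta or beta prime distribution. For $n=d+2$, Gusakova and Kabluchko conjectured that the probability of convex position is monotone in the parameter $\beta$. We determine the sample sizes to which this statement extends:
\begin{itemize}
\item[(i)] in the beta case it holds for every $n\geq d+2$, and the number of vertices of the convex hull even decreases stochastically in $\beta$;
\item[(ii)] in the beta prime case it holds for $n=d+2$ and fails for every $n\geq d+3$, although the number of vertices is always monotone in the increasing concave order.
\end{itemize}
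The failure becomes superexponential for large $n$: in fixed dimension, the limit of the probability of convex position as $\beta\downarrow d/2$ is $n^{-2n/d}\eee^{O(n)}$, whereas its limit as $\beta\to\infty$ is at most $n^{-2n/(d-1)}\eee^{O(n)}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be i.i.d.\ random points with a density in $\R^d$, where $d\geq 2$ and $n\geq d+2$. Their convex hull has between $d+1$ and $n$ vertices. Sylvester's problem asks for the probability that it has $n$ vertices, in which case the points are said to be in convex position. If $n=d+2$, the only alternative is a simplex, and the answer can be read off from the expected number of vertices. This is no longer so for $n\geq d+3$, and much less is known in that range. For example, Groemer~\cite{Gro} proved in 1973 that ellipsoids maximize the probability that $d+2$ uniform points in a convex body are in convex position. The case of five points in the plane is due to Marckert and Rahmani~\cite{MR}, and the general case was settled only very recently by Irlbeck and Kabluchko~\cite{IK}.

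The subject of this note is the family of beta-type distributions. It can be pictured as a chain. The chain starts at the uniform distribution on the sphere and runs through the beta densities, proportional to $(1-\|x\|^2)^\beta$ on the unit ball, as $\beta$ grows from $-1$ to $\infty$. It then passes the normal distribution and continues through the beta prime densities, proportional to $(1+\|x\|^2)^{-\beta}$, as $\beta$ falls from $\infty$ to $d/2$. Gusakova and Kabluchko~\cite{GK} solved Sylvester's problem for $d+2$ points with any of these distributions. On the basis of numerical experiments, they conjectured in~\cite[Section~2.4]{GK} that the probability of convex position decreases strictly along the whole chain.

The probabilities of all combinatorial types for $d+2$ beta-type points were subsequently found by Kabluchko and Panzo~\cite{KP}. For general $n$, the expected face numbers are known and increase with $n$; see~\cite{Bon,KTZ}. The law of the number of vertices has been determined for the uniform distribution in a disk~\cite{Mar}. We know of no earlier result on the monotonicity of this law in $\beta$ for $n\geq d+3$.

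\vspace*{2mm}
Our purpose is to find out how far the conjectured monotonicity can be pushed. It seems natural that heavier tails should make convex position less likely for any number of points. This is correct on the beta half of the chain, where we prove stochastic monotonicity of the number of vertices (Theorem~\ref{theo:beta}). On the beta prime half it is wrong in every dimension as soon as one point is added: for each $n\geq d+3$, the probability of convex position attains its minimum in the interior of the parameter range (Theorem~\ref{theo:failure}). What survives there is monotonicity for increasing concave functions of the number of vertices (Theorem~\ref{theo:concave}). In particular, the probability of a \emph{simplex} is monotone along the whole chain for every $n\geq d+2$, the conjecture of~\cite{GK} being the case $n=d+2$.

None of the proofs uses explicit formulas for Sylvester probabilities. We move the points radially, record the moments at which a vertex is created or destroyed, and compare the rates of these events by reflections. The counterexample comes from a first-order expansion at $\beta=d/2$. The leading term of this expansion is described by a growing sequence of random cones, as in the planar work of Aldous, Fristedt, Griffin and Pruitt~\cite{AFGP} on slowly varying tails.

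The results are collected in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Results}\label{sec:results}

\subsection{Notation}
Throughout, $d\geq 2$ and $n\geq d+2$. We write $[\,\cdot\,]$ for the convex hull and $\pos(\cdot)$ for the positive hull of a collection of points or sets, and $N(P)$ for the number of vertices of a polytope $P$. The beta and beta prime densities on $\R^d$ are
\[
f_{d,\beta}(x)=c_{d,\beta}(1-\|x\|^2)^\beta\ind_{\{\|x\|<1\}}\quad(\beta>-1),
\qquad
\tilde f_{d,\beta}(x)=\tilde c_{d,\beta}(1+\|x\|^2)^{-\beta}\quad(\beta>d/2),
\]
where $c_{d,\beta}$ and $\tilde c_{d,\beta}$ are normalizing constants. Let $N_{n,d}(\beta)$ and $\tilde N_{n,d}(\beta)$ be the numbers of vertices of the convex hull of $n$ independent points with the respective density. The probabilities of convex position are
\[
q_{n,d}(\beta):=\P[N_{n,d}(\beta)=n],\qquad \tilde q_{n,d}(\beta):=\P[\tilde N_{n,d}(\beta)=n].
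\]
After rescaling, both distributions converge in total variation to a normal distribution as $\beta\to\infty$. Hence both probabilities converge to their Gaussian counterpart, which we denote by $q_{n,d}(\infty)$.

\subsection{Monotonicity for beta distributions}

\begin{theorem}[Stochastic monotonicity for beta distributions]\label{theo:beta}
Let $d\geq 2$ and $n\geq d+2$. If $\phi:\{d+1,\ldots,n\}\to\R$ is nondecreasing and not constant, then
\[
\frac{\dd}{\dd\beta}\,\E\phi(N_{n,d}(\beta))<0\qquad\text{for all }\beta>-1.
\]
In particular, $\P[N_{n,d}(\beta)\geq k]$ is strictly decreasing in $\beta$ for every $k\in\{d+2,\ldots,n\}$, and so is $q_{n,d}(\beta)$.
\end{theorem}

\begin{example}[Uniform and normal distributions]\label{ex:gauss}
Letting $\beta\to\infty$ gives the sharp lower bound $q_{n,d}(\beta)>q_{n,d}(\infty)$ for all $\beta>-1$. The choice $\beta=0$ shows that $n$ uniform points in an ellipsoid are more likely to be in convex position than $n$ Gaussian points. More generally, their hull has stochastically more vertices.
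\end{example}

\subsection{Failure of monotonicity for beta prime distributions}
Let $\theta_1,\theta_2,\ldots$ be independent and uniform on the unit sphere $\bS^{d-1}$. Put $C_0=\{0\}$ and $C_j=\pos(\theta_1,\ldots,\theta_j)$, and define
\begin{equation}\label{eq:qstar}
q^*_{n,d}:=\P\big[\theta_j\notin C_{j-1}\text{ for all }1\leq j\leq n-1,\text{ and }C_{n-1}\neq\R^d\big].
\end{equation}

\begin{theorem}[Non-monotonicity for beta prime distributions]\label{theo:failure}
Let $d\geq 2$ and $n\geq d+3$. There are constants $A_{n,d}>0$ and $B_{n,d}>0$ such that
\begin{align}
\tilde q_{n,d}(\beta)&=q^*_{n,d}-A_{n,d}\,(\beta-d/2)+o(\beta-d/2), &&\beta\downarrow d/2,\label{eq:left}\\
\tilde q_{n,d}(\beta)&=q_{n,d}(\infty)-B_{n,d}\,\beta^{-1}+o(\beta^{-1}), &&\beta\to\infty.\label{eq:right}
\end{align}
Consequently, $\tilde q_{n,d}$ is not monotone on $(d/2,\infty)$. It attains a global minimum there, which is strictly smaller than both of its limits.
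\end{theorem}

For $n=d+2$ the same expansions hold, but with $A_{d+2,d}=0$; see Remark~\ref{rem:slope}.

\begin{example}[Five points in the plane]\label{ex:five}
In the smallest case covered by the theorem,
\[
\tilde q_{5,2}(\beta)=\frac16-\frac{15\,\zeta(3)}{4\pi^2}\,(\beta-1)+o(\beta-1),\qquad\beta\downarrow1.
\]
\end{example}

Thus $\tilde N_{n,d}(\beta)$ is not stochastically monotone for any $n\geq d+3$. It is, however, monotone in the increasing concave order. We call a function $\phi$ on an interval of integers concave if $\phi(k+1)-\phi(k)$ is nonincreasing in $k$.

\begin{theorem}[Concave monotonicity for beta prime distributions]\label{theo:concave}
Let $d\geq2$ and $n\geq d+2$. If $\phi:\{d+1,\ldots,n\}\to\R$ is nondecreasing, concave and not constant, then
\[
\frac{\dd}{\dd\beta}\,\E\phi(\tilde N_{n,d}(\beta))>0\qquad\text{for all }\beta>d/2.
\]
\end{theorem}

\begin{example}[Probability of a simplex]
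The function $\phi(k)=\ind_{\{k\geq d+2\}}$ is concave on $\{d+1,\ldots,n\}$. For every $n\geq d+2$, the probability that the hull of $n$ points is a simplex is therefore strictly increasing in $\beta$ in the beta case and strictly decreasing in the beta prime case. Together with Theorem~\ref{theo:failure}, this shows that $\tilde q_{n,d}$ is monotone if and only if $n=d+2$. It also shows that, among the levels $k\geq d+2$, only $k=d+2$ makes $\P[\tilde N_{n,d}(\beta)\geq k]$ monotone in $\beta$ for all $n\geq k$.
\end{example}

\subsection{Further results and questions}
The next result measures the size of the failure for large $n$.

\begin{proposition}\label{prop:size}
We have $q^*_{n,2}=1/(n-2)!$. For every $d\geq 2$ there are $c,C>0$, depending only on $d$, such that
\[
\big(c\,n^{-2/d}\big)^n\leq q^*_{n,d}\leq\big(C\,n^{-2/d}\big)^n\qquad\text{for all }n\geq d+2.
\]
\end{proposition}

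B\'ar\'any~\cite{Bar} proved that, for large $n$, the probability that $n$ uniform points in a convex body are in convex position is at most $(C'n^{-2/(d-1)})^n$, where $C'$ depends only on $d$. By Example~\ref{ex:gauss}, the same bound holds for $q_{n,d}(\infty)$. Hence, for large $n$ and some $c'=c'(d)>0$,
\[
\frac{\lim_{\beta\downarrow d/2}\tilde q_{n,d}(\beta)}{\lim_{\beta\to\infty}\tilde q_{n,d}(\beta)}\geq\Big(c'\,n^{\frac{2}{d(d-1)}}\Big)^n.
\]
For $n=d+2$ this ratio is less than $1$. So the order of the two ends of the beta prime family is eventually reversed, and by a superexponential factor. We have not been able to locate the minimum in Theorem~\ref{theo:failure}.

\begin{question}
Is $\tilde q_{n,d}$ first decreasing and then increasing when $n\geq d+3$? Is it increasing, for every $n$, on the interval $\beta\geq(d+1)/2$ between the Cauchy and the normal distribution?
\end{question}

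\section{Proofs}\label{sec:proofs}

We begin with a formula for the first variation of the law of the number of vertices. Following a point set through its degenerate positions is a standard device in discrete geometry, see for instance~\cite{AAHSW}, and the formula is an averaged version of it.

Let $D=\{x\in\R^d:\|x\|<R\}$ with $R\in\{1,\infty\}$, and let $f$ be a smooth, positive, rotationally invariant probability density on $D$. Fix $\phi:\{d+1,\ldots,n\}\to\R$ and put
\[
\psi(k):=\phi(k+1)-\phi(k),\qquad m:=n-d-1\geq1.
\]
For an affine hyperplane $H$ at distance $t(H)>0$ from the origin, let $H^-$ and $H^+$ be the open half-spaces bounded by $H$, with $0\in H^-$. For a $(d-1)$-dimensional simplex $B\subset H\cap D$ define
\[
J(B):=\E\Big[\psi\big(N([B,X_1,\ldots,X_m])\big)\big(\ind_{\{X_1,\ldots,X_m\in H^-\}}-\ind_{\{X_1,\ldots,X_m\in H^+\}}\big)\Big],
\]
where the $X_i$ are independent with density $f$. Given $z_0,\ldots,z_d\in H$, we write $B_i=[z_j:j\neq i]$ and $\Delta_i=\vol B_i$, where $\vol$ is the $(d-1)$-dimensional volume. Finally, $\dd H$ denotes the motion invariant measure on hyperplanes.

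\begin{lemma}\label{lem:flux}
Let $w$ be a smooth rotationally invariant function on $D$ such that $g(x):=-\dv(f(x)w(x)x)$ is integrable and $\|x\|^df(x)w(x)\to0$ as $\|x\|\uparrow R$. Then
\begin{multline}\label{eq:flux}
n\int_{D^n}\phi\big(N([x_1,\ldots,x_n])\big)\,g(x_1)f(x_2)\cdots f(x_n)\,\dd x\\
=c\int t(H)\int_{(H\cap D)^{d+1}}\ind_{\{z_0\in B_0\}}\,J(B_0)\sum_{i=1}^d\Delta_i\big(w(z_0)-w(z_i)\big)\prod_{j=0}^df(z_j)\,\dd z\,\dd H,
\end{multline}
where $c=c(n,d)>0$. Each of the terms $\Delta_iw(z_0)$ and $\Delta_iw(z_i)$ gives an absolutely convergent integral.
\end{lemma}

If a family of densities passes through $f$ with $L^1$-derivative $g$, then the left-hand side of~\eqref{eq:flux} is the derivative of $\E\phi(N([X_1,\ldots,X_n]))$.

\begin{proof}
Fix $x_2,\ldots,x_n$ which, together with the origin, are in general position. The hyperplanes spanned by $d$ of the points $x_2,\ldots,x_n$ cut $D$ into convex cells, and $\Psi(y):=\phi(N([y,x_2,\ldots,x_n]))$ is constant on each cell. Apply the divergence theorem to the intersection of each cell with the ball of radius $r$, and let $r\uparrow R$. The spherical boundary terms tend to zero, and we get
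\[
\int_D\Psi(y)g(y)\,\dd y=\sum_Ht(H)\int_{H\cap D}\big(\Psi^+(y)-\Psi^-(y)\big)f(y)w(y)\,\dd y,
\]
where $\Psi^\pm$ are the limits from $H^\pm$. The function $\|y\|^df(y)w(y)$ is bounded, and $t(H)\int_H\|y\|^{-d}\dd y$ is half the surface area of $\bS^{d-1}$. So the right-hand side converges absolutely, with a bound independent of $x_2,\ldots,x_n$. We integrate over these points and apply the affine Blaschke--Petkantschin formula~\cite[Theorem~7.2.7]{SW} to the $d$ points spanning $H$. It states that Lebesgue measure on $(\R^d)^d$ is a constant multiple of $\vol[z_1,\ldots,z_d]\,\dd z_1\cdots\dd z_d\,\dd H$, with $z_i\in H$. The left-hand side of~\eqref{eq:flux} becomes
\begin{equation}\label{eq:jump}
c\int t(H)\int_{(H\cap D)^{d+1}}K(z)\,\Delta_0\,w(z_0)\prod_{j=0}^df(z_j)\,\dd z\,\dd H.
\end{equation}
Here $K(z)$ is the expected jump of $\phi(N([z_0,\ldots,z_d,X_1,\ldots,X_m]))$ when $z_0$ crosses from $H^-$ to $H^+$.

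In almost every such configuration, $\{z_0,\ldots,z_d\}$ is the only affinely dependent set of at most $d+1$ points. A point can gain or lose the status of a vertex only if it lies on the boundary of the hull of the other points, and hence in the hull of at most $d$ of them. Therefore the jump vanishes unless $z_i\in B_i$ for some $i$, necessarily unique, and all $X_l$ lie on one side of $H$. In that case the points other than $z_i$ contribute $N([B_i,X_1,\ldots,X_m])$ vertices both before and after the crossing. The point $z_i$ is a vertex precisely when the affine hull of $B_i$ separates it from the $X_l$. If $i=0$, this gives $K(z)=J(B_0)$. If $i\neq0$, then pushing $z_0$ into $H^+$ pushes the relative interior of $B_i$ into $H^+$ while $z_i$ stays in $H$, so that $K(z)=-J(B_i)$.

On the set $\{z_i\in B_i\}$, $i\neq 0$, interchange the variables $z_0$ and $z_i$ in~\eqref{eq:jump}. Then $K(z)\Delta_0w(z_0)$ is replaced by
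\[
\ind_{\{z_0\in B_0\}}J(B_0)\Big(\Delta_0w(z_0)-\sum_{i=1}^d\Delta_iw(z_i)\Big).
\]
Since $\Delta_0=\Delta_1+\ldots+\Delta_d$ whenever $z_0\in B_0$, the lemma follows.
\end{proof}

The quantity $J(B)$ is a difference of two terms. We compare them by a reflection in $H$, as in two-point symmetrization. For beta distributions we use the reflection of hyperbolic geometry, because the Euclidean one does not give the required inequality when $\beta<0$.

\begin{lemma}\label{lem:reflection}
Let $f$ be a beta, beta prime or centered isotropic normal density, and let $\phi$ be nondecreasing and not constant. Then $J(B)>0$. If $\phi$ is also concave, then $J(B)\leq J(B')$ for $(d-1)$-dimensional simplices $B\subseteq B'\subset H\cap D$.
\end{lemma}

\begin{proof}
We construct a diffeomorphism $\sigma$ of $D$ which preserves convex hulls, fixes $H\cap D$ pointwise, interchanges the two sides of $H$ and satisfies
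\[
\rho(x):=\frac{f(\sigma(x))\,|\det\sigma'(x)|}{f(x)}>1,\qquad x\in D\cap H^+.
\]
In the beta prime and normal cases, $f$ is strictly decreasing in $\|x\|$, and the Euclidean reflection in $H$ has these properties. In the beta case, choose coordinates in which $H=\{x^{(1)}=t\}$ with $0<t<1$, and put
\[
\sigma(x)=\frac{\big(2t-(1+t^2)x^{(1)},\,(1-t^2)x^{(2)},\ldots,(1-t^2)x^{(d)}\big)}{1+t^2-2tx^{(1)}},\qquad
\ell(x)=\frac{1+t^2-2tx^{(1)}}{1-t^2}.
\]
Then $\ell>0$ on $D$, and $\sigma$ is a projective involution fixing $H$ pointwise, with
\[
1-\|\sigma(x)\|^2=\frac{1-\|x\|^2}{\ell(x)^2},\qquad \sigma(x)^{(1)}-t=-\frac{x^{(1)}-t}{\ell(x)},\qquad|\det\sigma'(x)|=\ell(x)^{-d-1}.
\]
Hence $\rho=\ell^{-(2\beta+d+1)}$. This exceeds $1$ on $D\cap H^+$, because $\ell<1$ there and $2\beta+d+1>0$.

In all cases, substituting $\sigma$ in the first term of $J(B)$ gives
\begin{equation}\label{eq:J}
J(B)=\int_{(D\cap H^+)^m}\psi\big(N([B,x_1,\ldots,x_m])\big)\Big(\prod_{i=1}^m\rho(x_i)-1\Big)\prod_{i=1}^mf(x_i)\,\dd x.
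\end{equation}
The number of vertices in~\eqref{eq:J} takes each value in $\{d+1,\ldots,n-1\}$ on a set of positive measure. Indeed, once $x_1$ is chosen, every further point can be placed either inside the current hull or just beyond the relative interior of a facet other than $B$. As $\psi\geq0$ and $\psi\not\equiv0$, we obtain $J(B)>0$. Moreover, this number equals $d$ plus the number of $x_i$ that are vertices, so it cannot increase when $B$ is enlarged. If $\psi$ is nonincreasing, the second claim follows from~\eqref{eq:J}.
\end{proof}

The last ingredient describes the radial velocity of the points as $\beta$ varies. From now on $a:=d/2$.

\begin{lemma}\label{lem:velocity}
Let $b>0$, let $S$ have the $\mathrm{Beta}(a,b)$ distribution on $(0,1)$, and put $\gamma=-\E\log(1-S)$. The function
\[
V(s):=s^{-a}(1-s)^{-b}\int_0^s\big(\gamma+\log(1-u)\big)u^{a-1}(1-u)^{b-1}\,\dd u
\]
is $O(|\log(1-s)|)$ as $s\uparrow1$. It has an expansion $V(s)=\sum_{j\geq0}v_js^j$, $|s|<1$, with $v_0>v_1>\ldots>0$.
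\end{lemma}

\begin{proof}
The integral over $(0,1)$ vanishes, so $\int_0^s$ may be replaced by $-\int_s^1$. This gives the logarithmic bound. The substitution $u=s\tau$ shows that $V$ is analytic in the unit disk. Differentiation yields $s(1-s)V'+(a-(a+b)s)V=\gamma+\log(1-s)$, and therefore
\begin{equation}\label{eq:rec}
(j+a)v_j=(j+a+b-1)v_{j-1}-\frac1j,\qquad j\geq1.
\end{equation}
Suppose that $v_j\leq0$ for some $j$. By~\eqref{eq:rec}, all later coefficients are negative and satisfy $v_l\leq-c\,l^{b-1}$ with some $c>0$. Then $V(s)\leq-c'(1-s)^{-b}$ near $1$, contrary to the logarithmic bound. Thus all $v_j$ are positive.

Put $\delta_j=v_{j-1}-v_j$. Subtracting two consecutive instances of~\eqref{eq:rec} gives
\[
(j+a+1)\delta_{j+1}=(j+a+b-1)\delta_j-\frac1{j(j+1)}.
\]
If $\delta_j\leq0$ for some $j\geq 1$, then $v_l\geq v_j>0$ for all $l\geq j$. So $V(s)\geq c/(1-s)$ near $1$, which is again a contradiction.
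\end{proof}

Below we use the identity $\dv(h(\|x\|^2)x)=2u^{1-a}(u^ah(u))'$, where $u=\|x\|^2$. We also use that $f_{d,\beta}$ and $\tilde f_{d,\beta}$ are exponential families in $\beta$, and hence differentiable in $L^1$.

\begin{proof}[Proof of Theorem~\ref{theo:beta}]
Let $f=f_{d,\beta}$, $b=\beta+1$ and $s=\|x\|^2$. Under $f$, the variable $s$ is $\mathrm{Beta}(a,b)$ distributed. Hence $\partial_\beta f=(\gamma+\log(1-s))f=-\dv(fwx)$, where
\[
w(x)=-\frac12(1-s)V(s)=-\frac{v_0}2+\frac12\sum_{j\geq1}(v_{j-1}-v_j)\|x\|^{2j}.
\]
By Lemma~\ref{lem:velocity}, the function $w$ is strictly convex and satisfies the assumptions of Lemma~\ref{lem:flux}. A point $z_0$ in the relative interior of $B_0$ has barycentric coordinates $\Delta_i/\Delta_0$, so Jensen's inequality gives $\sum_{i=1}^d\Delta_i(w(z_0)-w(z_i))<0$. Since $J(B_0)>0$ by Lemma~\ref{lem:reflection}, the right-hand side of~\eqref{eq:flux} is negative.
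\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:concave}]
Let $f=\tilde f_{d,\beta}$, $b=\beta-a$ and $s=\|x\|^2/(1+\|x\|^2)$. Again $s$ is $\mathrm{Beta}(a,b)$ distributed, and $\partial_\beta f=(\gamma+\log(1-s))f=-\dv(fwx)$, this time with $w(x)=-\frac12V(s)$. By Lemma~\ref{lem:velocity}, we may apply Lemma~\ref{lem:flux}, and $w$ is negative and strictly decreasing in $\|x\|$.

Fix $H$. For $x,y\in H$ and $Z=(z_2,\ldots,z_d)\in H^{d-1}$, write $\nu(\dd Z)=\prod_{j=2}^df(z_j)\,\dd z_j$ and
\[
M(y,x):=\int_{H^{d-1}}\ind_{\{y\in[x,Z]\}}\,J([x,Z])\,\vol[y,Z]\;\nu(\dd Z).
\]
This is finite for almost all $H,x,y$, by the absolute convergence in Lemma~\ref{lem:flux}. By symmetry, the inner integral in~\eqref{eq:flux} equals
\[
d\iint_{\{x,y\in H:\ \|y\|<\|x\|\}}\big(w(y)-w(x)\big)\big(M(y,x)-M(x,y)\big)f(x)f(y)\,\dd x\,\dd y.
\]
It therefore suffices to show that $M(y,x)>M(x,y)$ whenever $\|y\|<\|x\|$ and both are finite.

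Let $L$ be the line through $x$ and $y$, let $e=(x-y)/\|x-y\|$, and use $\langle\cdot,e\rangle$ as a coordinate on $L$. The coordinates $\xi$ of $x$ and $\eta$ of $y$ satisfy $\xi>|\eta|$. Only those $Z$ for which $[Z]$ meets $L$ contribute to $M$. For almost all of them the intersection is a single point, with coordinate $p=p(Z)$, and $\vol[z,Z]=h(Z)\,|p-\langle z,e\rangle|$ for all $z\in L$, with some $h(Z)>0$. The reflection $\tau$ in the linear hyperplane $e^\perp$ preserves $H$, $L$, $f$ and $J$. Consequently,
\begin{align*}
M(x,y)&=\int_{\{[Z]\cap L\neq\varnothing\}}h(Z)\,(p-\xi)_+\,J([y,Z])\,\nu(\dd Z),\\
M(y,x)=M(\tau y,\tau x)&=\int_{\{[Z]\cap L\neq\varnothing\}}h(Z)\,(p+\eta)_+\,J([\tau x,Z])\,\nu(\dd Z).
\end{align*}
If $p>\xi$, then $-\xi<\eta<p$, and so $[y,Z]\subseteq[\tau x,Z]$. Lemma~\ref{lem:reflection} gives $J([y,Z])\leq J([\tau x,Z])$. Since $J>0$ and $p+\eta>p-\xi$, the second integral is strictly larger than the first.
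\end{proof}

We prove Proposition~\ref{prop:size} next, since the positivity of $q^*_{n,d}$ will be needed afterwards. The argument adapts the pattern of~\cite{Bar}, disjoint caps for the lower bound and approximation of convex sets for the upper bound, to a growing sequence of cones.

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $d=2$. The $n-1$ directions lie in a half-plane with probability $(n-1)2^{-(n-2)}$. Given this, exactly $2^{n-2}$ of their $(n-1)!$ equally likely orders enlarge the cone at every step. Hence $q^*_{n,2}=1/(n-2)!$, and the bounds follow from Stirling's formula.

Now let $d\geq3$ and $\ell=\lceil n^{2/d}\rceil$. The constants $c,C>0$ depend only on $d$ and may change from line to line. Note that $\ell^\ell\leq C^n$.

\emph{Lower bound.} Identify directions in the upper half-sphere with points of $\R^{d-1}$ by central projection. Put $r=\lceil n/\ell\rceil\leq2\ell^{(d-2)/2}$, and choose $u_1,\ldots,u_r\in\bS^{d-2}$ at mutual distances at least $c\ell^{-1/2}$. For $1\leq j\leq\ell$ and $1\leq i\leq r$, consider the caps
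\[
Q_{ji}=\big\{z\in\R^{d-1}:\|z\|\leq1+j/\ell,\ \langle z,u_i\rangle>(1+j/\ell)(1-\varepsilon/\ell)\big\}.
\]
If $\varepsilon=\varepsilon(d)>0$ is small, the open half-space defining $Q_{ji}$ meets no other cap $Q_{j'i'}$ with $j'\leq j$. Each cap has probability at least $c\ell^{-d/2}\geq c/n$. Split $\theta_1,\ldots,\theta_{\ell r}$ into $\ell$ consecutive blocks of length $r$. If, for every $j$, the $j$-th block has one point in each of $Q_{j1},\ldots,Q_{jr}$, then the event in~\eqref{eq:qstar} occurs. Since $n\leq\ell r\leq n+\ell$,
\[
q^*_{n,d}\geq(r!)^\ell(c/n)^{\ell r}\geq(c/\ell)^{n+\ell}\geq(cn^{-2/d})^n.
\]

\emph{Upper bound.} We use Bronshtein's theorem~\cite{Bro} in its bracketing form~\cite[Corollary~2.7.9]{VW}: for $p\geq2$ and $0<\varepsilon\leq 1$ there are at most $\exp(C_p\varepsilon^{-(p-1)/2})$ pairs of sets, the two sets of a pair differing by volume at most $\varepsilon$, such that every compact convex subset of $[-1,1]^p$ lies between the sets of some pair. Apply this on the $2d$ facets of $[-1,1]^d$ and project radially. We obtain at most $\exp(C\ell^{(d-2)/2})$ pairs $F^-\subseteq F^+\subseteq\bS^{d-1}$ with $\P[\theta_1\in F^+\setminus F^-]\leq1/\ell$, such that the trace on $\bS^{d-1}$ of any closed convex cone lies between the sets of some pair.

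Put $r=\lfloor(n-1)/\ell\rfloor$. Let $(F_j^-,F_j^+)$ be such a pair for $C_{jr}$, $1\leq j\leq\ell$, and let $F_0^-=\varnothing$. As the cones increase, the normalized spherical measures $p_j$ of the sets $F_j^+\setminus F_{j-1}^-$ have sum at most $3$. On the event in~\eqref{eq:qstar}, the $j$-th block of $r$ directions lies in $F_j^+\setminus F_{j-1}^-$ for every $j$. For a fixed sequence of pairs with $\sum_jp_j\leq3$, this has probability $\prod_jp_j^r\leq(3/\ell)^{\ell r}$. Since $n-\ell\leq \ell r\leq n$, a union bound gives
\[
q^*_{n,d}\leq\exp(C\ell^{d/2})\,(3/\ell)^{\ell r}\leq(Cn^{-2/d})^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:failure}]
The last assertions of the theorem follow from the two expansions and the continuity of $\tilde q_{n,d}$. We prove~\eqref{eq:right} in Step~1 and~\eqref{eq:left} in Steps~2--5.

\smallskip
\emph{Step 1: The Gaussian end.} Put $\kappa=1/\beta$ and $u=\|x\|^2$. After dilation by $\sqrt\beta$, the density is proportional to $(1+\kappa u)^{-1/\kappa}$, which we read as $\eee^{-u}$ at $\kappa=0$. The logarithmic derivative of this expression in $\kappa$ lies in $[0,u^2/2]$ and tends to $u^2/2$ as $\kappa\downarrow0$. By dominated convergence, the normalized density has a right $L^1$-derivative at $\kappa=0$. With $f=\pi^{-d/2}\eee^{-u}$, this derivative is
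\[
\tfrac12\big(u^2-a(a+1)\big)f=-\dv(fwx),\qquad w(x)=\tfrac14\big(\|x\|^2+a+1\big).
\]
The function $w$ is strictly convex. As in the proof of Theorem~\ref{theo:beta}, Lemmas~\ref{lem:flux} and~\ref{lem:reflection} with $\phi=\ind_{\{n\}}$ show that the probability of convex position has a negative right derivative at $\kappa=0$. This is~\eqref{eq:right}.

\smallskip
\emph{Step 2: Widely separated radii.} Order the sample by decreasing norm and write it as $x_i=r_i\theta_i$. The directions $\theta=(\theta_1,\ldots,\theta_n)$ are i.i.d.\ uniform and independent of the gaps $S_k=\log(r_k/r_{k+1})$, $1\leq k\leq n-1$. For fixed $\theta$, let $\chi(s_1,\ldots,s_{n-1})$ be the indicator of convex position as a function of the gaps.

Let $\varepsilon$ be the smallest absolute value of a determinant of $d$ of the directions, and put $T=\log(2d/\varepsilon)$. The square of each such determinant is a product of beta variables, so $\E T<\infty$. For $i_0<\ldots<i_d$, the orientation of $x_{i_0},\ldots,x_{i_d}$ is the sign of
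\[
\sum_{l=0}^d(-1)^l\,r_{i_l}^{-1}\det(\theta_{i_j}:j\neq l).
\]
If all gaps exceed $T$, the last term dominates. Hence $\chi$ has a constant value $\chi_\infty$ on $(T,\infty)^{n-1}$.

We also need the limit $\chi_k(s)$ of $\chi$ when the $k$-th gap equals $s$ and all others tend to infinity. To find these limits, recall that $x_j$ is a vertex if and only if $0\notin[x_i-x_j:i\neq j]$, and that each difference may be multiplied by a positive number. After such a rescaling, $x_i-x_j$ tends to $\theta_i$ if $r_i/r_j\to\infty$, and to $-\theta_j$ if $r_i/r_j\to0$. For each $s>0$, the distinct limiting vectors are almost surely in general linear position. The origin is then not on the boundary of their hull, and the criterion passes to the limit.

If all gaps tend to infinity, the condition for $x_n$ becomes $0\notin[\theta_1,\ldots,\theta_{n-1}]$. Almost surely, this is equivalent to $C_{n-1}\neq\R^d$, and also to $C_{n-1}$ being pointed. Given this, the condition $0\notin[\theta_1,\ldots,\theta_{j-1},-\theta_j]$ for $x_j$, $j<n$, says that $\theta_j\notin C_{j-1}$. Thus $\chi_\infty$ is the indicator of the event in~\eqref{eq:qstar}.

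If the $k$-th gap stays equal to $s$, only the conditions for $x_k$ and $x_{k+1}$ change. For $k=n-1$ we get the event in~\eqref{eq:qstar} with $\theta_{n-1}$ replaced by the direction of $\eee^s\theta_{n-1}-\theta_n$. This direction is uniform, so
\begin{equation}\label{eq:last}
\E\chi_{n-1}(s)=\E\chi_\infty=q^*_{n,d}.
\end{equation}
For $k\leq n-2$, the conditions for $x_k$ and $x_{k+1}$ become
\begin{equation}\label{eq:pair}
\theta_k\notin C_{k-1}+[0,\eee^{-s}\theta_{k+1}],\qquad\theta_{k+1}\notin C_{k-1}+[0,\eee^{s}\theta_k].
\end{equation}

\smallskip
\emph{Step 3: The first-order expansion.} Put $\alpha=2\beta-d\in(0,1]$. If $X$ has density $\tilde f_{d,\beta}$, then $\alpha\log\|X\|$ has density
\[
h_\alpha(u)=\frac{2}{\alpha\,\mathrm B(d/2,\alpha/2)}\,\eee^{-u}\big(1+\eee^{-2u/\alpha}\big)^{-(d+\alpha)/2}.
\]
We have $h_\alpha(u)\leq C\eee^{-|u|}$, and $h_\alpha(u)\to\eee^{-u}\ind_{\{u>0\}}$ as $\alpha\downarrow0$, locally uniformly in $u\neq0$. The joint density of $\alpha S_1,\ldots,\alpha S_{n-1}$ is
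\[
\pi_\alpha(s)=n!\int_\R h_\alpha(u)\prod_{j=1}^{n-1}h_\alpha(u+s_j+\ldots+s_{n-1})\,\dd u.
\]
It is bounded by $C'\eee^{-(s_1+\ldots+s_{n-1})/2}$ and converges to $\prod_{k=1}^{n-1}k\eee^{-ks_k}$, locally uniformly on $[0,\infty)^{n-1}$.

Fix $\theta$. The difference $\chi(S)-\chi_\infty$ vanishes unless some gap is at most $T$, and the probability that two gaps are at most $T$ is $O(\alpha^2)$. On $\{S_k\leq T\}$, use $S_k$ and $\alpha S_j$, $j\neq k$, as integration variables. Dominated convergence gives, for almost every $\theta$,
\[
\alpha^{-1}\,\E\big[\chi(S)-\chi_\infty\mid\theta\big]\longrightarrow\sum_{k=1}^{n-1}k\int_0^T\big(\chi_k(s)-\chi_\infty\big)\,\dd s.
\]
The left-hand side is bounded in absolute value by a constant multiple of $T$, which is integrable. Since $\chi_k(s)=\chi_\infty$ for $s>T$, we conclude that
\begin{equation}\label{eq:expansion}
\tilde q_{n,d}(\beta)=q^*_{n,d}+\alpha\sum_{k=1}^{n-1}kI_k+o(\alpha),\qquad I_k:=\E\int_0^\infty\big(\chi_k(s)-\chi_\infty\big)\,\dd s.
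\end{equation}
By~\eqref{eq:last}, $I_{n-1}=0$. It remains to show that $I_k\leq0$ for $k\leq n-2$ and that $I_{n-2}<0$.

\smallskip
\emph{Step 4: No term is positive.} Let $k\leq n-2$, and write $y=\theta_k$ and $x=\theta_{k+1}$. Let $G$ be the event that $C_{n-1}\neq\R^d$, that $x,y\notin C_{k-1}$, and that $\theta_j\notin C_{j-1}$ for all $j\leq n-1$ other than $k$ and $k+1$. This event is symmetric in $x$ and $y$. On $G$ define
\[
\lambda(x,y):=\inf\{\lambda\geq0:x-\lambda y\in C_{k-1}\}\in(0,\infty].
\]
By~\eqref{eq:pair},
\[
\chi_k(s)=\ind_G\,\ind_{\{\eee^s<\lambda(x,y),\ \eee^{-s}<\lambda(y,x)\}},\qquad\chi_\infty=\ind_G\,\ind_{\{\lambda(x,y)=\infty\}}.
\]
Almost surely on $G$, at most one of $\lambda(x,y)$ and $\lambda(y,x)$ is finite. Indeed, suppose that $x=\lambda y+z$ and $y=\lambda'x+z'$ with nonzero $z,z'\in C_{k-1}$. Then $(1-\lambda\lambda')x=z+\lambda z'$, which contradicts either $x\notin C_{k-1}$ or the pointedness of $C_{n-1}$.

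So, on $G$, the integral $\int_0^\infty(\chi_k(s)-\chi_\infty)\,\dd s$ equals $\max(\log\lambda(x,y),0)$ if $\lambda(x,y)<\infty$, equals $\min(\log\lambda(y,x),0)$ if $\lambda(y,x)<\infty$, and vanishes otherwise. Interchanging $x$ and $y$ in the second case, we obtain
\begin{equation}\label{eq:Ik}
I_k=\E\big[\ind_G\,\ind_{\{\lambda(x,y)<\infty\}}\log\lambda(x,y)\big].
\end{equation}

For a convex cone $Q$, let $W(Q)$ be the probability that $n-k-2$ independent uniform directions, adjoined to $Q$ one after another, each enlarge the current cone, and that the final cone is not $\R^d$. Clearly, $W(Q)$ cannot increase when $Q$ is enlarged. If $\lambda(x,y)<\infty$, then $C_{k+1}=C_{k-1}+\pos(y)$. So integrating out $\theta_{k+2},\ldots,\theta_{n-1}$ in~\eqref{eq:Ik} produces the factor $W(C_{k-1}+\pos(y))$.

Now condition on $\theta_1,\ldots,\theta_{k-1}$ and on the linear plane $L$ spanned by $x$ and $y$. We may assume that $C_{k-1}$ is pointed, that $\theta_j\notin C_{j-1}$ for $j<k$, and that $C_{k-1}\cap L\neq\{0\}$, since otherwise nothing is contributed to~\eqref{eq:Ik}. Then $C_{k-1}\cap L$ is a sector of some angle $\omega\in[0,\pi)$, and $\lambda(x,y)$ is the time at which the ray $\lambda\mapsto x-\lambda y$ enters it. We treat the two sides of the sector separately, also when $\omega=0$.

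Choose the polar angle in $L$ so that the sector is $[-\omega,0]$ and the side under consideration has angle $0$. The angles $u$ of $x$ and $v$ of $y$ have conditional density $c_d|\sin(v-u)|^{d-2}$. Up to a null set, the ray enters through the chosen side if and only if $0<u<v<\pi$. In that case $x,y\notin C_{k-1}$ and $\lambda(x,y)=\sin u/\sin v$. The cone $C_{k-1}+\pos(y)$ grows with $v\in(0,\pi)$, so $W_v:=W(C_{k-1}+\pos(y))$ is nonincreasing in $v$. The contribution of the chosen side is
\begin{multline}\label{eq:side}
c_d\iint_{0<u<v<\pi}W_v\,\log\frac{\sin u}{\sin v}\,\sin^{d-2}(v-u)\,\dd u\,\dd v\\
=c_d\iint_{0<u<v<\pi-u}\big(W_v-W_{\pi-u}\big)\log\frac{\sin u}{\sin v}\,\sin^{d-2}(v-u)\,\dd u\,\dd v,
\end{multline}
where we substituted $(u,v)\mapsto(\pi-v,\pi-u)$ on the set $\{u+v>\pi\}$. In the last integral, $W_v\geq W_{\pi-u}$ and $\sin u<\sin v$. Hence $I_k\leq0$.

\smallskip
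\emph{Step 5: One term is negative.} Let $k=n-2$, so that $W(Q)=\ind_{\{Q\neq\R^d\}}$. Because $n\geq d+3$, the cone $C_{k-1}=C_{n-3}$ almost surely has interior points. Since $q^*_{n,d}>0$, there is a positive probability that the assumptions made in Step~4 hold and that $L$ meets the interior of $C_{n-3}$. In that case $0<\omega<\pi$. We have $C_{n-3}+\pos(y)=\R^d$ if and only if $-y$ is an interior point of $C_{n-3}$. Therefore $W_v=\ind_{\{v\leq\pi-\omega\}}$, and the integrand in the second line of~\eqref{eq:side} is strictly negative for all sufficiently small $u<v$. It follows that $I_{n-2}<0$. Now~\eqref{eq:expansion} gives~\eqref{eq:left} with $A_{n,d}=-2\sum_kkI_k>0$.
\end{proof}

\begin{remark}\label{rem:slope}
Only Step~5 uses the assumption $n\geq d+3$. If $n=d+2$, then $C_{k-1}\cap L=\{0\}$ almost surely for $k<d$, while $W_v\equiv1$ for $k=d$. All $I_k$ then vanish, so $A_{d+2,d}=0$.

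Formula~\eqref{eq:side} also yields Example~\ref{ex:five}. Let $d=2$ and $n=5$. Then $c_2=(2\pi)^{-2}$ and $I_1=I_4=0$. For $k=2$ we have $W_v=1-v/\pi$. For $k=3$ the angle $\omega$ is uniform on $(0,\pi)$, so $\E W_v=1-v/\pi$. Counting both sides of the sector, we get
\[
I_2=I_3=\frac1{2\pi^3}\int_0^\pi\Big(\frac{(\pi-u)^2}2-u(\pi-u)\Big)\log\sin u\,\dd u=-\frac{3\zeta(3)}{8\pi^2},
\]
by the Fourier series $\log\sin u=-\log2-\sum_{j\geq1}j^{-1}\cos2ju$. Thus $A_{5,2}=-10I_2=15\zeta(3)/(4\pi^2)$.
\end{remark}

\end{document}
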